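# A Short Proof of Contraction for Convex Sets of Nonlinear Observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Manchester (2017) gave convex constraints under which an implicit system $\frac{d}{dt}e(z)=f(z,u,y)$ is a contracting observer, in the $L^2$ or the exponential sense. We give a short direct proof of this theorem, for $C^1$ functions $e,f$ and locally bounded measurable inputs, with one misprinted weight corrected. The matrix constraint is written as a scalar inequality and averaged along the segment joining two states. A single substitution then yields an incremental Lyapunov inequality. The proof needs no differential dynamics, contraction theorem or inverse of $e$. The same averaging treats the discrete-time observers, and gives $\ell^2$ contraction of the trapezoidal sampled-data observer for every step size.

## I. Introduction

A dynamical system estimates the state of a plant if the true state is one of its solutions and all of its solutions approach one another. The second property, contraction [1], does not define a convex set of systems, which makes it hard to impose in an optimization. Building on the implicit models of Tobenkin et al. [2], [3], Manchester [4, Thm. 1] constructed two convex families of continuous-time observers, CT1 and CT2, whose members have both properties.

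The proof in [4] imports a global invertibility lemma for $e$. It then combines a polarization identity with a quadratic bound to obtain a nonconvex inequality for the differential dynamics. Finally, it appeals to contraction theory to pass from infinitesimal displacements to pairs of solutions. Yi, Wang and Manchester [5, Lemma 2 and Thm. 1] extend the result to reduced-order observers by the same algebra. They make the last step explicit, by inverting $e$ and transporting a curve of initial conditions along the flow. The related discrete-time results [2, Thm. 3] and [3, Thm. 5] also transport such a curve.

For a constant metric there is an older and easier argument, due to Demidovich (see [6]): integrate the Jacobian along a straight segment. This device is familiar in observer design [7], and it covers CT1. It cannot be applied directly to the nonconvex inequality obtained from CT2, which is not preserved by averaging (Section IV).

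Our observation is that the averaging should come first, while the constraint is still convex. We write CT2 as an inequality with a free vector, in the spirit of the multiplier methods of [8], [9]. After averaging, one choice of this vector makes the right-hand side vanish and turns the left-hand side into the decrease condition for
$$V=|e(z^a)-e(z^b)|^2_{P^{-1}}.$$
This function comes from [2], [3]. In particular, [3, Thm. 2] uses it for a separate model class, in which a two-point inequality is assumed. Here the two-point inequality is derived from the Jacobian constraint.

The contributions of this note are (i) a self-contained proof of [4, Thm. 1], whose only nonelementary ingredient is local existence and continuation for differential equations, and (ii) proofs by the same method for the discrete-time and sampled-data observers of [4]. We do not revisit the results of [4] on flexibility or on learning from data.

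## II. Preliminaries

### A. Notation

A prime denotes transpose, $|c|$ is the Euclidean norm, and $|c|_Q^2=c'Qc$. Matrix inequalities are in the semidefinite order. Throughout, $P=P'>0$ is a constant matrix with largest eigenvalue $\|P\|$.

### B. Observer Design

The plant and the observer are
$$\dot x_t=a(x_t,u_t),\qquad y_t=g(x_t,u_t),\tag{1}$$
$$\tfrac{d}{dt}e(z_t)=E(z_t)\dot z_t=f(z_t,u_t,y_t).\tag{2}$$
Here $x_t,z_t\in\mathbb R^n$, the functions $a,g,e,f$ are $C^1$, and $E=\partial e/\partial z$, $F=\partial f/\partial z$. The pair $(e,f)$ depends affinely on a parameter vector $\theta$. Inputs are measurable and locally bounded. Solutions are locally absolutely continuous and satisfy their equations almost everywhere. As in [4], plant solutions are assumed to exist for all $t\ge0$.

We call (2) a *contracting observer* if it has three properties.

1. **Well-posedness:** each $z_0$ and each input $(u,y)$ determine a unique solution on $[0,\infty)$.
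2. **Correctness:** if $(u,y)$ comes from (1) and $z_0=x_0$, then $z_t=x_t$ for all $t$.
3. **Contraction:** any two solutions with the same input satisfy $z^a-z^b\in L^2$ (*$L^2$ contraction*), or satisfy $|z^a_t-z^b_t|\le \exp(-\lambda t)\,b(z^a_0,z^b_0)$ for a fixed function $b$ with $b(z,z)=0$ (*exponential contraction with rate $\lambda$*).

We use Carathéodory's theorem [10, Sec. I.5] in the following form. Suppose $\phi(z,t)$ is continuous in $z$, measurable in $t$, and bounded on bounded sets. Then $\dot z=\phi(z,t)$ has a solution from every $z_0$ which either exists on $[0,\infty)$ or becomes unbounded in finite time.

### C. Averages Along a Segment

Fix points $z^a,z^b$ and values $u,y$. Put
$$d=z^a-z^b,\qquad \Delta e=e(z^a)-e(z^b),\qquad \Delta f=f(z^a,u,y)-f(z^b,u,y),$$
and $V=|\Delta e|^2_{P^{-1}}$. A bar denotes the average over the points $z^b+sd$, $0\le s\le1$. By the fundamental theorem of calculus,
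$$\bar Ed=\Delta e,\qquad \bar Fd=\Delta f.\tag{3}$$
If $E+E'\ge\mu I$ everywhere, with $\mu>0$, then $|d|\,|\Delta e|\ge d'\bar Ed\ge\frac\mu2|d|^2$. Hence
$$|d|\le\kappa\sqrt V,\qquad \kappa:=2\|P\|^{1/2}/\mu.\tag{4}$$
Finally, $|c|^2_{P^{-1}}=\max_v\,(2v'c-v'Pv)$ is jointly convex in $(c,P)$. In particular, Jensen's inequality and (3) give
$$\overline{|Ed|^2_{P^{-1}}}\ \ge\ V.\tag{5}$$

## III. Convex Sets of Nonlinear Observers

### A. Continuous-Time Observers

All constraints below are imposed for all values of their arguments. The first two are
$$E(z)+E(z)'\ge\mu I\quad(\mu>0),\tag{6}$$
$$E(x)a(x,u)=f(x,u,g(x,u)).\tag{7}$$
The third is one of the following.

- **CT1:** $e(z)=Pz$ and $F+F'+H\le0$. In this case we set $h=1$.
- **CT2:** for a fixed $h>0$, $L\ge H$, where
$$L:=(E-\tfrac h2F)+(E-\tfrac h2F)'-P-(E+\tfrac h2F)'P^{-1}(E+\tfrac h2F).$$

In the *$L^2$ case*, $H$ is a constant positive-definite matrix. In the *exponential case*, $\lambda>0$ is fixed and
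$$H=2h\lambda\,E'P^{-1}E.\tag{8}$$
For CT1 this is $2\lambda P$. For CT2 it corrects a misprint in [4]; see Remark 1.

**Theorem 1** ([4, Thm. 1]). *Choose CT1 or CT2, and the $L^2$ or the exponential case. Let $\Theta$ be the set of $\theta$ satisfying (6), (7) and the chosen constraint, for some $P$, $\mu$ and, in the $L^2$ case, $H$. Then $\Theta$ is convex, and (2) is a contracting observer for every $\theta\in\Theta$. Two solutions with the same input satisfy, in the respective cases,*
$$\int_0^\infty|z^a_t-z^b_t|_H^2\,dt\le hV_0,\qquad |z^a_t-z^b_t|\le\kappa\exp(-\lambda t)\sqrt{V_0},\tag{9}$$
*where $V_0=|e(z^a_0)-e(z^b_0)|^2_{P^{-1}}$.*

*Proof.* For any vectors $d,w$, expanding both sides gives
$$4(d-w)'(Ed-Pw)-2h\,w'Fd=d'Ld+\big|(E+\tfrac h2F+P)d-2Pw\big|^2_{P^{-1}}.$$
The last term is nonnegative and vanishes for a suitable $w$. Thus CT2 is equivalent to
$$\boxed{\,2h\,w'Fd+d'Hd\ \le\ 4(d-w)'(Ed-Pw)\quad\text{for all }d,w.\,}\tag{10}$$

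**Contraction.** Fix $z^a,z^b,u,y$, and take
$$d=z^a-z^b,\qquad w=P^{-1}\Delta e.$$
Average (10) along the segment, holding $d$ and $w$ fixed. By (3), the right-hand side becomes $4(d-w)'(\Delta e-Pw)=0$. Therefore
$$2h\,w'\Delta f\le-d'\bar Hd.\tag{11}$$
Under CT1 we have $w=d$ and $h=1$, and (11) is the average of $2d'Fd+d'Hd\le0$.

Along two solutions, $\frac{d}{dt}\Delta e=\Delta f$, so $\dot V=2w'\Delta f$. Thus (11) says
$$h\dot V\le-d'\bar Hd.$$
For constant $H$, integration gives the first bound in (9). For the weight (8), inequality (5) gives $\dot V\le-2\lambda V$, and the second bound follows from (4).

**Well-posedness and correctness.** By (6), $E$ is invertible, so Carathéodory's theorem applies to $\dot z=E^{-1}f$. To exclude finite escape, apply (11) to the points $z^a=z_t$ and $z^b=0$. For this pair $w'\Delta f\le0$, so
$$\dot V=2w'\Delta f+2w'f(0,u_t,y_t)\le V+|f(0,u_t,y_t)|^2_{P^{-1}}.$$
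Hence $V$ is bounded on bounded time intervals, and by (4) so is $z_t$. Solutions are unique because $V$ is nonincreasing along any two of them. By (7), the plant state solves (2), and uniqueness gives correctness.

**Convexity.** Constraints (6), (7), CT1 and (10) are affine in $(\theta,P,\mu,H)$. Substituting (8) in (10) puts the convex function $2h\lambda|Ed|^2_{P^{-1}}$ on the smaller side of the inequality. The joint feasible set is therefore convex in every case, and so is its projection $\Theta$. ∎

**Remark 1.** The exponential weight for CT2 is printed in [4] as $2\lambda E'PE$. The proof there works with (8), as does condition H4 of [5], and the correction is necessary. Take the plant $\dot x=-x$, with $e(z)=pz$, $f=-pz$, $P=p>0$ and $h=2$. Then $L=3p$, and the printed constraint is $3p\ge2\lambda p^3$. For any $\lambda$ this holds when $p$ is small, although the error decays at rate exactly $1$.

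Observers satisfying the printed constraint are still covered by Theorem 1. If $\underline p$ is the least eigenvalue of $P$, then $P\ge\underline p^2P^{-1}$, so they contract with rate $\lambda\underline p^2/h$.

**Remark 2.** Two other choices of $w$ in (10) are useful. Taking $w=d$ gives $F+F'\le-H/h$. Taking $w=0$ gives $E+E'\ge H/2$, so (6) is redundant in the $L^2$ case.

### B. Discrete-Time Observers

An implicit recursion requires solving an equation at each step. For this we use a standard fact, which Theorem 1 did not need. The argument is that of [2, Thm. 4].

**Lemma 1.** *A $C^1$ map $e:\mathbb R^n\to\mathbb R^n$ satisfying (6) is a bijection.*

*Proof.* By (4), $e$ is injective and $|e(z)|\to\infty$ as $|z|\to\infty$. Thus $|e(z)-c|^2$ attains a minimum for every $c$. At a minimizer, $E'(e-c)=0$, so $e=c$. ∎

For the plant $x_{t+1}=a(x_t,u_t)$, $y_t=g(x_t,u_t)$, consider the observer $e(z_{t+1})=f(z_t,u_t,y_t)$ with the constraints
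$$e(a(x,u))=f(x,u,g(x,u)),\qquad E+E'-P-F'P^{-1}F\ge H.\tag{12}$$
Here $H$ is either constant and positive definite, or equal to $(1-\exp(-2\lambda))E'P^{-1}E$ for a fixed $\lambda>0$. The latter weight replaces the one printed in [4, Thm. 2].

**Theorem 2.** *For either choice of $H$, (12) defines a convex set of well-posed, correct observers. They are $\ell^2$ contracting for the first choice, and exponentially contracting with rate $\lambda$ for the second.*

*Proof.* Maximizing over $w$ shows that the inequality in (12) is equivalent to
$$2w'Fd-w'Pw+d'Hd\le2d'Ed-d'Pd\quad\text{for all }d,w.$$
Convexity follows as before. Taking $w=0$ gives $E+E'\ge P$, so Lemma 1 gives well-posedness. The equality in (12) then gives correctness.

Now average along the segment from $z^b_t$ to $z^a_t$, with $w=P^{-1}\Delta f$. Since $V_{t+1}=|\Delta f|^2_{P^{-1}}$, we obtain
$$V_{t+1}+d'\bar Hd\le2d'\Delta e-d'Pd\le V_t.$$
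For constant $H$, sum over $t$. For the second choice, (5) gives $V_{t+1}\le\exp(-2\lambda)V_t$, and (4) completes the proof. ∎

### C. Sampled-Data Observers

The trapezoidal rule for (2), with step $\tau>0$, is
$$e(z_{k+1})-\tfrac\tau2f(z_{k+1},u_{k+1},y_{k+1})=e(z_k)+\tfrac\tau2f(z_k,u_k,y_k).\tag{13}$$
The proof sketched in [4, Thm. 3] takes $\tau=h$ for CT2. This restriction is unnecessary.

**Theorem 3.** *Under the hypotheses of Theorem 1, the recursion (13) is well-posed and $\ell^2$ contracting for every $\tau>0$. If a sequence $x_k$ obeys the trapezoidal rule for $\frac d{dt}e(x)=E(x)a(x,u)$, and $y_k=g(x_k,u_k)$, then $x_k$ solves (13).*

*Proof.* We have $F+F'\le0$, directly for CT1 and by Remark 2 for CT2. Hence Lemma 1 applies to $z\mapsto e(z)-\frac\tau2f(z,u,y)$, which gives well-posedness.

For two solutions, let $W_k=|\Delta e_k-\frac\tau2\Delta f_k|^2_{P^{-1}}$, the two-point version of the metric used in [4]. By (13) and (11),
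$$W_{k+1}-W_k=2\tau\,\Delta e_k'P^{-1}\Delta f_k\le-\tfrac\tau h\,d_k'\bar Hd_k\le-c|d_k|^2$$
for some constant $c>0$. In the exponential case, the last step uses (4) and (5). Summing gives $\sum_k|d_k|^2\le W_0/c$. The final assertion follows from (7). ∎

## IV. Examples and Discussion

The earlier proofs first reduce CT2 to
$$E'P^{-1}F+F'P^{-1}E\le-H/h.\tag{14}$$
This step discards the convexity that makes averaging possible. For example, let $P=I$, and let $J$ be the planar rotation by $\pi/2$. The pairs $(E,F)=(I+J,\,I-2J)$ and $(I-J,\,I+2J)$ both satisfy (6) and give $E'F+F'E=-2I$. Their midpoint $(I,I)$ gives $+2I$. This is why arguments starting from (14) use a curved path, obtained from the flow or from $e^{-1}$. Starting from (10), a straight segment suffices.

The proof also needs no upper bound on the metric $E'P^{-1}E$, whereas the contraction criterion quoted in [4] assumes a uniformly bounded metric. Consider the example $e(z)=0.1z+z^3$, $f(z)=-z-z^3$ from [4]. With $P=1$ and $h=2$, its metric $(0.1+3z^2)^2$ is unbounded, and $L=0.39+12z^2$. Thus CT2 holds with $H=0.39$, and (9) gives
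$$\int_0^\infty|z^a_t-z^b_t|^2\,dt\le\frac{2}{0.39}\,|e(z^a_0)-e(z^b_0)|^2.$$

## V. Conclusions

The convex constraints of [4] were introduced to make observer design tractable, but their convexity also gives a direct proof of stability. A constraint that is convex in the Jacobians holds for their averages along a segment, and these averages describe the difference of two solutions exactly. For CT2, the proof of contraction reduces to averaging (10) and setting $w=P^{-1}\Delta e$.
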